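# A GLOBALIZED JOSEPHY-NEWTON METHOD WITH $O(\log\log(1/\varepsilon))$ EVALUATIONS FOR SOLVABLE MONOTONE VARIATIONAL INEQUALITIES OF GEVREY CLASS

Claude

*Autonomous unpublished manuscript*

We globalize the Josephy-Newton method for solvable variational inequalities with a continuous monotone map on $\Re^n$ and an arbitrary closed convex feasible set. The whole sequence of iterates converges to a solution. If the map is of Gevrey class near the limit (for example, analytic), then a residual of at most $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations. The solution need not be regular or isolated, and no error bound is assumed. The constant depends on the problem, and only evaluations are counted: the auxiliary problems, some of them nonconvex, are assumed to be solved exactly. For deterministic methods the bound is optimal in every Gevrey class of order $s>1$. It becomes unattainable if the Gevrey order may tend to infinity, however slowly, with the order of the derivative.

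KEY WORDS: Variational inequality, Josephy-Newton method, cutting plane, Gevrey class, evaluation complexity

## 1 INTRODUCTION

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$. The variational inequality problem $\mathrm{VIP}(F,C)$ asks for a point $x\in C$ with
$$\langle F(x),u-x\rangle\ge0\quad\text{for all }u\in C .$$
Nonlinear equations and complementarity problems are special cases. Our standing assumptions are that $F$ is continuous and monotone on all of $\Re^n$, and that the solution set $S$ is nonempty. Accuracy is measured by the natural residual
$$r(x)=x-P_C(x-F(x)),$$
whose zeros are the solutions.

The Josephy-Newton method [10] replaces $F$ at each iteration by its linearization. Near a regular solution, and with a Lipschitz Jacobian, it converges quadratically. It then needs $O(\log\log(1/\varepsilon))$ evaluations to achieve $\|r(x)\|\le\varepsilon$. Two questions arise: how to make the method converge from any starting point, and how much of this speed survives without regularity.

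Solodov and Svaiter [20, Theorem 2.3] answered the first question for monotone, continuously differentiable $F$. Their proximal linesearch makes the whole sequence converge to a solution. That theorem gives no rate. They prove superlinear convergence of a modified method when the Jacobian is locally Lipschitz and positive definite at the solution, and they single out fast convergence to nonisolated solutions as the main open issue.

Later results on the second question are of two kinds. Those of the first kind replace regularity by an error bound [4, 22]. Lee and Wright [11] obtain superlinear convergence for Lipschitz Jacobians under a Hölderian error bound with exponent greater than $1/2$. Results of the second kind assume no error bound and give slower rates. The dimension-independent theory, developed for Newton steps in [13], has reached the optimal order $\varepsilon^{-2/(3p-1)}$ for methods of order $p$ [9, 21]. In fixed dimension, cutting-plane methods need $O(\log(1/\varepsilon))$ evaluations [14, 1].

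We show that the evaluation count of Newton's method can be obtained from smoothness and monotonicity alone. The map $F$ is *Gevrey of order $s\ge1$* near a point if, on some ball around that point, it is $C^\infty$ and satisfies
$$\|F^{(p)}(x)\|\le(\Lambda p^{s})^p\qquad\text{for all }p\ge1, \tag{1}$$
with a constant $\Lambda$. Order $1$ means analytic. Larger orders admit maps such as $\operatorname{sign}(t)e^{-1/|t|}$, for which every Hölderian error bound fails. We construct one algorithm, which uses no constants of the problem, and prove the following.

* Under the standing assumptions, its iterates converge to some $x^*\in S$ (Theorem 2.3).
* If $F$ is Gevrey of some order near $x^*$, it reaches $\|r(x)\|\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations (Theorem 3.3). This is the main result. It requires nothing more of $C$ or $S$.
* No deterministic method improves this order on a Gevrey class with $s>1$. None attains it if $s$ in (1) is replaced by a sequence $s_p\to\infty$ (Theorem 4.1).

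These bounds count evaluations of $F$ and $F'$, which may take place outside $C$. Computations involving only $C$ and previously obtained values are taken to be exact and are not counted. They include nonconvex auxiliary problems. The constant in the upper bound depends on the problem and grows rapidly with $n$, so we make no claim of practical efficiency.

The proof rests on a property of smooth monotone maps (Lemma 3.1). Through $x^*$ passes an affine subspace along which $F$ is affine to infinite order, and transversally to which a Hölderian error bound always holds. Interpolation of bounded degree handles the transversal directions. Along the subspace, (1) makes $F$ affine to within $\varepsilon$ on a ball whose radius is a negative power of $\log(1/\varepsilon)$. Cutting planes reach that radius in $O(\log\log(1/\varepsilon))$ steps. The algorithm never needs to know the subspace.

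We write $P_C$ for the projection onto $C$ and $N_C$ for its normal cone. The closed ball of radius $\rho$ around $x$ is $B(x,\rho)$, and $B=B(0,1)$. We put
$$D(w,z)=\langle F(w)-F(z),w-z\rangle\ge0 .$$
For $x,u\in C$, the projection inequality reads $\langle F(x)-r(x),u-x+r(x)\rangle\ge0$. It implies
$$\langle F(x),r(x)\rangle\ge\|r(x)\|^2,\qquad \langle F(x),x-u\rangle\le\|r(x)\|\,(\|F(x)\|+\|x-u\|). \tag{2}$$

## 2 CUTTING-PLANE GLOBALIZATION

When a Newton step is rejected, the method works with a compact convex set that localizes solutions. A *cut* is an affine function
$$\ell(x)=\sum_i\lambda_i\langle F(w_i),w_i-x\rangle,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad y:=\sum_i\lambda_iw_i\in C. \tag{3}$$
The points $w_i$ themselves need not be feasible. For a single point $w\in C$ we speak of the *cut at $w$*. For every $u\in\Re^n$,
$$\ell(u)=\langle F(u),y-u\rangle+\sum_i\lambda_iD(w_i,u). \tag{4}$$
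Hence every cut is nonnegative on $S$. Identity (4) also shows that $\sum_i\lambda_iF(w_i)$ belongs to the $\ell(y)$-enlargement of $F$ at $y$. This is the transportation formula of [2], and the same aggregation underlies the accuracy certificates of [14].

We need a center for compact convex sets that lies well inside them and converges even when the sets lose dimension. For a nonempty compact convex set $A$, let $\omega_j(A)$ be the length of the range of the $j$th coordinate on $A$.

**Center rule.** The rule stores indices $j_1,\dots,j_n$, initially arbitrary, from one call to the next. Put $A_0=A$, and do the following for $i=1,\dots,n$. If $\omega_{j_i}(A_{i-1})<\frac12\max_j\omega_j(A_{i-1})$, replace $j_i$ by a maximizing index. Then let $A_i$ consist of the points of $A_{i-1}$ whose $j_i$th coordinate is the midpoint of its range.

Each stage lowers the dimension until a single point remains. Thus $A_n=\{c\}$, and we call $c$ the *center* of $A$.

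**Lemma 2.1.** *(a) For every affine function $\ell$,*
$$\ell(c)-\min_A\ell\ge2^{-n}\big(\max_A\ell-\min_A\ell\big).$$
*(b) If the rule is applied successively to sets $A^t$ that converge in the Hausdorff metric, then their centers converge.*

*Proof.* (a) We may assume $\min_A\ell=0$. Let $a$ maximize $\ell$ on $A_{i-1}$. Join $a$ to a point of $A_{i-1}$ whose $j_i$th coordinate is extreme and lies on the other side of the midpoint. This segment meets $A_i$ in a convex combination that gives $a$ weight at least $1/2$. Hence $\max_{A_i}\ell\ge\frac12\max_{A_{i-1}}\ell$, and (a) follows.

(b) We show by induction on $i$ that $A^t_i$ converges. Suppose $A^t_{i-1}\to\bar A$. If $\bar A$ is a point, then $A_i^t\to\bar A$.

Otherwise $\omega:=\max_j\omega_j(\bar A)>0$. From some time on, each $\omega_j(A^t_{i-1})$ is within $\omega/10$ of its limit. An index chosen as a maximizer after that time keeps width at least $0.7\omega$, while the maximum is at most $1.1\omega$, so it is never replaced. Hence $j_i$ is eventually a constant $j$, and $\omega_j(\bar A)>0$. The midpoints converge to the midpoint $\mu$ of the range of $x_j$ on $\bar A$.

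Every limit of points of $A_i^t$ lies in $\bar A\cap\{x_j=\mu\}$. Conversely, a point of this section is a limit of points $a^t\in A^t_{i-1}$. Moving $a^t$ by a fraction $o(1)$ of the way to a suitable point with extreme $j$th coordinate puts it in $A^t_i$. The sets are uniformly bounded, so $A_i^t$ converges to the section. ∎

Progress will be measured by the volume of the $\rho$-neighbourhood of the localizing set. This potential is used in contextual search [12]. The next result says that it decreases whenever a cut is small on a ball around the center. Working on a ball rather than at a point is in the spirit of the ball oracles of [3]. Put
$$\gamma=2^{-n-2},\qquad\beta=2^{-n(n+1)}=(2\gamma)^n .$$

**Proposition 2.2.** *Let $c$ be the center of $A$, let $\rho>0$, and put $Q=A\cap B(c,\rho)$. Let $\ell$ be affine, with $\max_A\ell\ge0$ and*
$$\max_Q\ell<2\gamma\max_A\ell. \tag{5}$$
*Then $A'=\{x\in A\mid\ell(x)\ge0\}$ satisfies $\operatorname{vol}(A'+\rho B)\le(1-\beta)\operatorname{vol}(A+\rho B)$.*

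*Proof.* Let $z$ maximize $\ell$ on $Q$. Since $A$ meets the interior of $B(c,\rho)$, the sum rule for normal cones gives $\nabla\ell=\nu+g$ with $\nu\in N_A(z)$ and $g\in N_{B(c,\rho)}(z)$. Define $\hat\ell(x)=\ell(z)+\langle g,x-z\rangle$. Then $\hat\ell\ge\ell$ on $A$, and the maximum of $\hat\ell$ on $B(c,\rho)$ is $\ell(z)$.

Let $m$ and $M\ge0$ be the minimum and maximum of $\hat\ell$ on $A$, and put $h=\rho\|g\|$. By (5), $\ell(z)<M$, so $h>0$. Lemma 2.1(a) and (5) give
$$m+4\gamma(M-m)+h\le\hat\ell(c)+h=\ell(z)<2\gamma M .$$
It follows that $m<0$, and then that
$$-m>2\gamma(M-m)+h>2\gamma(M-m+2h).$$

The range of $\hat\ell$ on $A+\rho B$ is $[m-h,M+h]$. Shrink this body by the factor $2\gamma$ towards a minimizer of $\hat\ell$. The resulting subset has relative volume $\beta$, and on it $\hat\ell<-h$ by the last inequality. It is therefore disjoint from $A'+\rho B$, where $\hat\ell\ge-h$. ∎

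Three more constructions are needed to state the algorithm.

*Enclosing simplices.* Let $A$ be a nonempty compact convex set of dimension $d$. Take a $d$-simplex $T\subset A$ of maximal $d$-volume, with centroid $b$, and put $\Sigma(A)=b-d(T-b)$. By maximality, the barycentric coordinates of points of $A$ with respect to $T$ are at most $1$. This gives the classical inclusion $A\subset\Sigma(A)$. Every point of $\Sigma(A)$ has the form $(d+1)b-da$ with $a,b\in A$. Hence, for every affine subspace $V$, including a single point,
$$\max_{x\in\Sigma(A)}\operatorname{dist}(x,V)\le(2n+1)\max_{x\in A}\operatorname{dist}(x,V). \tag{6}$$

*Models.* Given an integer $q$ and $\delta>0$, the *model at $v$* is the tensor-product polynomial that interpolates $F$ at $7q$ Chebyshev nodes per coordinate in the cube $v+[-\delta,\delta]^n$. It costs $(7q)^n$ evaluations. Higher-order models are combined with cutting planes in a different way, for nonsmooth minimization, in [5].

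*Applying a cut.* The method stores a radius $R$ and a set $K\subset C\cap B(x^0,R)$. To *apply* a cut $\ell$ is to replace $K$ by $\{x\in K\mid\ell(x)\ge0\}$. If the result is empty, we double $R$ and *reset* $K$ to $C\cap B(x^0,R)$.

**Algorithm 1.** *Choose $x^0\in C$. Let $\eta_k=2^{-(3/2)^k}$. Set $R=1$, $K=C\cap B(x^0,1)$, $q=1$ and $k=0$. Whenever $x^{k+1}$ is defined below, increase $k$ by one and return to Step 1.*

**1. Stopping test.** Stop if $r(x^k)=0$. Otherwise put
$$\eta=\eta_k,\qquad\delta=\eta^{1/q},\qquad\rho=2^{-qk},\qquad\tau=\frac{\beta\rho\eta}{2n}.$$

**2. Josephy-Newton step** (omitted if $F'(x^k)$ is not available). Find the solution $z^k$ of $\mathrm{VIP}(F_k,C)$, where
$$F_k(z)=F(x^k)+\big(F'(x^k)+\|r(x^k)\|I\big)(z-x^k).$$
If $\|r(z^k)\|\le\eta_{k+1}$ and $\|z^k-x^k\|\le2^{-k}$, set $x^{k+1}=z^k$.

**3. Thinning.** Build the model $\tilde F$ at $x^k$. For $w\in C\cap B(x^k,\delta)$ let
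$$K_w=\{x\in K\mid\langle\tilde F(w),w-x\rangle\ge-\eta\},$$
and let $\tilde K$ be the intersection of all these sets. If $\tilde K\neq\emptyset$, select at most $(n+1)^2$ points $w$ whose sets $K_w$ have their intersection inside $\Sigma(\tilde K+\eta B)$. Evaluate $F$ and apply the cuts at these points.

**4. Aggregated cuts.** Let $A=C\cap(K+\tau B)$, let $c$ be its center, and put $Q=A\cap B(c,\rho)$. Build a model $\tilde F_i$ at each vertex $v_i$ of $\Sigma(Q)$. Over all $w_i\in B(v_i,\delta)$ and convex weights $\lambda_i$ with $y=\sum_i\lambda_iw_i\in Q$, minimize
$$\max_Q\tilde\ell-\gamma\max_A\tilde\ell,\qquad\text{where }\ \tilde\ell(x)=\sum_i\lambda_i\langle\tilde F_i(w_i),w_i-x\rangle. \tag{7}$$
If $\|r(y)\|\le\eta_{k+1}$, set $x^{k+1}=y$. Otherwise form the cut $\ell$ in (3) from the true values $F(w_i)$ and apply it. If (5) holds, repeat Step 4. If not, increase $q$ by one and go to Step 5.

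**5. Safeguard.** Let $c$ be the center of $K$. If $\|r(c)\|\le\eta_{k+1}$, set $x^{k+1}=c$. Otherwise find the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $w=c-t\,r(c)$ satisfies $\langle F(w),r(c)\rangle\ge\frac12\|r(c)\|^2$. Apply the cut at $w$ and repeat Step 5.

The models only decide where $F$ is evaluated. Every cut that is applied uses true values, so a poor model cannot remove a solution. The linesearch in Step 5 is that of the projection methods [8, 19]. From now on we disregard the case in which Step 1 stops at a solution.

**Theorem 2.3.** *Let $F$ be continuous and monotone, and let $S\ne\emptyset$. Then every iteration of Algorithm 1 is well defined and finite, $\|r(x^k)\|\le\eta_k$ for $k\ge1$, and $\{x^k\}\subset C$ converges to a point $x^*\in S$. If Step 3 is reached infinitely often, then the centers also converge to $x^*$, and $x^*\in K$ from the last reset on.*

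*Proof.* Cuts are nonnegative on $S$, so $K\supset S\cap B(x^0,R)$ at all times. Hence there are finitely many resets. After the last one, the sets $K$ are nonempty, compact and decreasing. They converge in the Hausdorff metric to their intersection $K_\infty$.

In Step 2 the map $F_k$ is strongly monotone, so $z^k$ exists and is unique.

In Step 3, $\tilde K$ lies in the interior of the $n$-simplex $\Sigma(\tilde K+\eta B)$. The complement of that interior is a union of $n+1$ closed half-spaces $H$. For each $H$, the compact convex sets $K_w\cap H$ have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. This provides the required points.

In Step 4, problem (7) has a continuous objective and a nonempty compact feasible set. Suppose the step is repeated without a reset, and let $K'$ be the new set. Then $K'\ne\emptyset$, so $\max_A\ell\ge0$ and Proposition 2.2 applies. Since $A+\rho B\subset K+(1+\frac\beta{2n})\rho B$, we obtain
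$$\operatorname{vol}(K'+\rho B)\le(1-\beta)\Big(1+\frac{\beta}{2n}\Big)^n\operatorname{vol}(K+\rho B)\le e^{-\beta/2}\operatorname{vol}(K+\rho B). \tag{8}$$
These volumes are at least $\operatorname{vol}(\rho B)$, so Step 4 is repeated finitely often in each iteration.

The linesearch in Step 5 is finite by (2) and continuity. Suppose Step 5 is repeated forever. By Lemma 2.1(b), its centers converge to some $\bar c\in K_\infty$, and $\|r(\bar c)\|\ge\eta_{k+1}$. Some trial value $\bar t$ satisfies the linesearch inequality strictly at $\bar c$. Hence eventually $t\ge\bar t$, and
$$0\le\langle F(w),w-\bar c\rangle\le-\tfrac12\bar t\,\eta_{k+1}^2+\|F(w)\|\,\|c-\bar c\| .$$
This is impossible, since the points $w$ are bounded and $c\to\bar c$. Thus each iteration ends, with $x^{k+1}\in C$ and $\|r(x^{k+1})\|\le\eta_{k+1}$.

If Step 3 is reached finitely often, then eventually $\|x^{k+1}-x^k\|\le2^{-k}$, and $\{x^k\}$ converges. Otherwise, the sets passed to the center rule lie between $K$ and $K+\tau B$, where $\tau\to0$. They converge to $K_\infty$, so the centers converge to some $x^*\in K_\infty$. An iterate $x^{k+1}$ produced by Step 4 or 5 is within $2^{-k}$ of a center computed in iteration $k$. All later Newton steps have total length at most $2^{-k}$. Hence $x^k\to x^*$. In both cases the limit is a solution, because $r$ is continuous. ∎

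## 3 SUPERLINEAR CONVERGENCE

The bound $\|r(x^k)\|\le\eta_k$ is enforced by the algorithm, so the real question is its cost. We shall show that for Gevrey maps the average number of evaluations per iteration is bounded.

We begin with the property announced in the Introduction. For convex functions, the fact that the directions with vanishing order above a given level form a subspace is familiar from the work of Schulz [16]. To treat monotone maps we use Glaeser's gradient inequality for nonnegative functions [6] and the dual gap function.

**Lemma 3.1.** *Let $F$ be monotone, and $C^\infty$ near a point $x^*$. Put $J=F'(x^*)$ and*
$$F_*(w)=F(w)-F(x^*)-\tfrac12(J-J^\top)(w-x^*).$$
*There are a subspace $E$, a ball $U$ around $x^*$, and constants $\alpha\in(0,1]$ and $\Lambda_1$ with the following properties.*

*(a) $D(w,x^*)\le\Lambda_1\big(D(w,z)+D(z,x^*)\big)^{1/2}$ for $w,z\in U$.*

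*(b) For each $u\in E$, the Taylor series of $t\mapsto F_*(x^*+tu)$ at $t=0$ is zero.*

*(c) $\operatorname{dist}(w,x^*+E)\le\Lambda_1D(w,x^*)^\alpha$ for $w\in U$.*

*Proof.* Take $x^*=0$. Choose $a>0$ so that $F$ is $C^\infty$ on a neighbourhood of $2aB$, and put $U=aB$. For $z\in U$ define
$$G_z(w)=F(w)-F(z)+F'(z)^\top(w-z).$$
Since $F'(z)$ is positive semidefinite,
$$\langle G_z(w)-G_z(w'),w-w'\rangle\ge D(w,w'). \tag{9}$$
In particular $G_z$ is monotone.

The gradient at $z$ of the nonnegative function $D(w,\cdot)$ is $-G_z(w)$. Let $\Lambda_0>0$ bound both $\|G_z(w)\|/a$ and the Hessian of $D(w,\cdot)$ on $2aB$, for all $w,z\in U$. Taylor's inequality at the point $z+G_z(w)/\Lambda_0$ gives
$$\|G_z(w)\|^2\le2\Lambda_0D(w,z)\qquad(w,z\in U). \tag{10}$$
Assertion (a) follows from (10) and from (9) with $w'=0$.

Write $G=G_0$, and let
$$\Gamma(w)=\max_{\|z\|\le2a}\langle G(z),w-z\rangle .$$
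This function is convex and nonnegative, and $\Gamma(0)=0$. Let $L>0$ be a Lipschitz constant of $G$ on $2aB$. For $w\in U$,
$$\frac{\|G(w)\|^2}{4L}\le\Gamma(w)\le3a\|G(w)\|. \tag{11}$$
The upper bound follows from monotonicity, and the lower bound from the choice $z=w-G(w)/(2L)$.

Let $E$ be the set of $u$ such that, for every $p$, $\Gamma(tu)=O(|t|^p)$ as $t\to0$. It is a subspace because $\Gamma$ is convex. By (11), $u\in E$ exactly when $t\mapsto G(tu)$ has zero Taylor series. In that case $(J+J^\top)u=G'(0)u=0$, so $F_*(tu)=G(tu)$. This proves (b).

We claim that, for some integer $m\ge1$,
$$\Gamma(u)\ge\|u\|^m\qquad\text{for all }u\in E^\perp\text{ with }\|u\|\le1/m. \tag{12}$$
Otherwise there are unit vectors $e_m\in E^\perp$ and numbers $0<t_m\le1/m$ with $\Gamma(t_me_m)<t_m^m$. By convexity and (11), $\|G(te_m)\|=O(t_m^{m/2})$ for $0\le t\le t_m$.

Fix $p$. As $m\to\infty$, the Taylor polynomial of degree $p$ of $t\mapsto G(te_m)$ is then $O(t_m^{p+1})$ on $[0,t_m]$. Rescale this interval to $[0,1]$. Since all norms on polynomials of degree at most $p$ are equivalent, the coefficient of $t^p$ is $O(t_m)$. Therefore, if $e$ is an accumulation point of $\{e_m\}$, every Taylor coefficient of $t\mapsto G(te)$ vanishes. The unit vector $e$ then lies in $E\cap E^\perp$, a contradiction. This proves (12).

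A nonzero $u\in E$ is a convex combination of the vectors $\pm n\|u\|b_i$, where $\{b_i\}$ is an orthonormal basis of $E$. Hence $\Gamma(u)=O(\|u\|^{2m})$ as $u\to0$ in $E$. Write $w\in U$ as $w'+w''$, with $w'\in E$ and $w''\in E^\perp$. There is $t_0\in(0,1]$ such that, uniformly in $w\in U$ and $0<t\le t_0$,
$$\big(t\|w''\|/2\big)^m\le\Gamma(tw''/2)\le\tfrac12\Gamma(tw)+\tfrac12\Gamma(-tw')\le\Gamma(w)+O(t^{2m}).$$
If $0<\Gamma(w)\le t_0^{2m}$, the choice $t=\Gamma(w)^{1/(2m)}$ gives $\|w''\|=O(\Gamma(w)^{1/(2m)})$. The same bound follows by letting $t\to0$ if $\Gamma(w)=0$, and it is trivial if $\Gamma(w)>t_0^{2m}$. Finally, $\Gamma(w)=O(D(w,0)^{1/2})$ by (10) and (11). This proves (c) with $\alpha=1/(4m)$. ∎

The next result shows that the safeguard is eventually unnecessary.

**Proposition 3.2.** *In the setting of Theorem 2.3, suppose that Step 3 is reached infinitely often and that $F$ is Gevrey of order $s$ near $x^*$. Let $\alpha$ be as in Lemma 3.1, and put $q_0=\max\{6/\alpha,\ s+1\}$. There is $k_0$ such that Step 5 is not reached in any iteration $k\ge k_0$ that starts with $q\ge q_0$.*

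*Proof.* Consider an iteration $k$ that starts with $q\ge q_0$, reaches Step 3, and comes after the last reset. The constants in $O(\cdot)$ below, and the meaning of "large $k$", are independent of $q$ and of the repetition of Step 4. Put $V=x^*+E$.

The integer $q$ increases at most once per iteration, so $q\le k+1$. Hence $\delta\to0$, and $\eta\le\rho\le2^{-k}$ for large $k$. By Theorem 2.3 and (6), the cubes on which models are built shrink to $x^*$. Also $x^*\in K$.

*Accuracy of the models.* Interpolation of a scalar function $f$ at $p$ Chebyshev nodes on an interval of half-length $\delta$ has error at most $\delta^p\max|f^{(p)}|/(2^{p-1}p!)$. Its operator norm in the uniform norm is at most $1+\frac2\pi\ln p\le p$; see [15]. Let $\mathcal I_j$ denote interpolation in coordinate $j$, with $p=7q$. We have
$$\mathrm{Id}-\mathcal I_1\cdots\mathcal I_n=\sum_{j=1}^n\mathcal I_1\cdots\mathcal I_{j-1}(\mathrm{Id}-\mathcal I_j).$$
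Apply this to $\langle e,F\rangle$ for unit vectors $e$. Since $\delta^p=\eta^7$, each model has error at most $np^n(\Lambda p^s)^p\eta^7$ on its cube. The factor in front of $\eta^7$ is $\exp(O(k\log k))$, which is less than $1/\eta$ for large $k$. Thus every model $\tilde F$ satisfies
$$\|\tilde F-F\|\le\eta^6\quad\text{on its cube}. \tag{13}$$

*Flatness along $V$.* Let $u\in E$ with $\|u\|\le2^{-sk}$, and let $p=\lceil6(3/2)^k\rceil$. By Lemma 3.1(b), Taylor's formula and (1),
$$\|F_*(x^*+u)\|\le(\Lambda p^s2^{-sk})^p\le2^{-p}\le\eta^6$$
for large $k$. The map $F_*$ is monotone, and $\langle F_*(w),w-x^*\rangle=D(w,x^*)$. Monotonicity between $w$ and $x^*+u$ therefore gives
$$\langle F_*(w),u\rangle\le D(w,x^*)+O(\eta^6)\qquad(w\in U,\ u\in E,\ \|u\|\le2^{-sk}). \tag{14}$$

*Step 3 brings $K$ close to $V$.* By (13), a point of $K$ at which the cut at $w$ is nonnegative belongs to $K_w$. Hence $x^*\in\tilde K$, and after Step 3 we have $K\subset\Sigma(\tilde K+\eta B)$.

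Let $x\in\tilde K$. Fix a constant $\Delta\ge2$ that bounds the distances from the iterates to points of $K$. Put $t=\delta/\Delta\le1/2$ and
$$w=x^k+t(x-x^k)\in C\cap B(x^k,\delta).$$
Since $x\in K_w$, (13) gives $\langle F(w),w-x\rangle\ge-2\eta$. As $w-x^k=\frac{t}{1-t}(x-w)$, it follows that $\langle F(w),w-x^k\rangle\le2\eta$. Now use (2) at $x^k$, together with $\|r(x^k)\|\le\eta$ and $x^*\in S$. This yields
$$D(w,x^k)=O(\eta),\qquad D(x^k,x^*)\le\langle F(x^k),x^k-x^*\rangle=O(\eta).$$
By Lemma 3.1(a) and (c), both $w$ and $x^k$ are within $O(\eta^{\alpha/2})$ of $V$. Since $q\ge6/\alpha$, we have $\eta^{\alpha/2}\le\delta^3$. Hence $x=x^k+(w-x^k)/t$ is within $O(\delta^2)$ of $V$.

Moreover $\tau\le\eta\le\delta^2$. By (6), in every repetition of Step 4 all points of $A$ and all vertices $v_i$ are within $O(\delta^2)$ of $V$.

*Problem (7) has a good feasible point.* For $y\in Q$, let $\lambda_i(y)$ be its barycentric coordinates in $\Sigma(Q)$, and put
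$$w_i(y)=y+P_E(v_i-y).$$
Then $\sum_i\lambda_i(y)w_i(y)=y$. Also $w_i(y)-v_i=P_{E^\perp}(y-v_i)$ has norm $O(\delta^2)$, which is at most $\delta$ for large $k$. So these points and weights are feasible in (7).

The map $\hat F(y)=\sum_i\lambda_i(y)F(w_i(y))$ is continuous, and $Q$ is nonempty, compact and convex. By the Hartman-Stampacchia theorem, $\mathrm{VIP}(\hat F,Q)$ has a solution $\bar y$. Write $\bar w_i$ and $\bar\lambda_i$ for the associated points and weights, and $\bar\ell$ for their cut. Since $\bar\ell(x)=\bar\ell(\bar y)+\langle\hat F(\bar y),\bar y-x\rangle$,
$$\max_Q\bar\ell=\bar\ell(\bar y)=\sum_i\bar\lambda_i\langle F(\bar w_i),\bar w_i-\bar y\rangle=\sum_i\bar\lambda_i\langle F_*(\bar w_i),\bar w_i-\bar y\rangle .$$
The last equality holds because $F-F_*$ is affine with skew-symmetric linear part, and $\sum_i\bar\lambda_i(\bar w_i-\bar y)=0$.

The vectors $\bar w_i-\bar y$ lie in $E$. By (6) their norms are at most $(2n+2)\rho$. Since $q\ge s+1$, this is at most $\gamma2^{-sk}$ for large $k$. Apply (14) with $u=(\bar w_i-\bar y)/\gamma$, and then (4) at $x^*\in A$:
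$$\max_Q\bar\ell\le\gamma\sum_i\bar\lambda_iD(\bar w_i,x^*)+O(\eta^6)\le\gamma\,\bar\ell(x^*)+O(\eta^6)\le\gamma\max_A\bar\ell+O(\eta^6).$$
By (13), replacing the models by $F$ changes the objective of (7) by $O(\eta^6)$ at every feasible point. Hence the cut $\ell$ associated with the minimizer chosen in Step 4 satisfies
$$\max_Q\ell\le\gamma\max_A\ell+O(\eta^6). \tag{15}$$

*If (5) fails, the point $y$ of Step 4 is accepted.* If (5) fails, then (15) gives $\max_A\ell=O(\eta^6)$. Let $L\ge1$ be a Lipschitz constant of $F$ near $x^*$, and put $u=y-r(y)/(2L)\in C$. Both $y$ and $u$ tend to $x^*$ as $k\to\infty$. By (2) and (4),
$$\frac{\|r(y)\|^2}{4L}\le\langle F(u),y-u\rangle\le\ell(u).$$
For large $k$ we have $\|u-x^*\|\le1$, so $x^*+\tau(u-x^*)\in A$. Since $\ell$ is affine and $\ell(x^*)\ge0$, this implies $\tau\ell(u)\le\max_A\ell$. As $\tau\ge\beta\eta^2/(2n)$, we conclude that $\|r(y)\|=O(\eta^2)$. For large $k$ this is at most $\eta^{3/2}=\eta_{k+1}$.

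Thus Step 4 either accepts $y$ or is repeated, and Step 5 is not reached. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $C$ be closed and convex, let $F$ be continuous and monotone on $\Re^n$, and let $S\neq\emptyset$. Suppose that $F$ is Gevrey of some order near the limit $x^*$ of the sequence generated by Algorithm 1. Then the number $N_k$ of evaluations of $F$ and $F'$ used to produce $x^k$ satisfies $N_k=O(k)$, while*
$$\|r(x^k)\|\le2^{-(3/2)^k}\qquad(k\ge1).$$
*In particular, a point $x\in C$ with $\|r(x)\|\le\varepsilon$ is found after $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. The constants may depend on the problem and the run, but not on $k$ or $\varepsilon$.*

*Proof.* Steps 1 and 2 use at most three evaluations per iteration, so we may assume that Step 3 is reached infinitely often. The integer $q$ increases exactly when an iteration enters Step 5. By Proposition 3.2 it is bounded. Hence, from some iteration on, $q$ is constant, Step 5 is not used, and there are no resets.

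For those iterations consider
$$\Psi=\ln\frac{\operatorname{vol}(K+\rho B)}{\operatorname{vol}(\rho B)}\ge0 .$$
Passing to the next iteration halves $\rho$, which increases $\Psi$ by at most $n\ln2$. Applying a cut never increases $\Psi$. By (8), each repetition of Step 4 decreases it by at least $\beta/2$. Therefore Step 4 is executed at most $(1+2n\beta^{-1}\ln2)k+O(1)$ times in the first $k$ iterations.

One execution of Step 4 uses at most $(n+1)((7q)^n+1)+1$ evaluations. One execution of Step 3 uses at most $(7q)^n+(n+1)^2$. Thus $N_k=O(k)$. The residual bound is part of Theorem 2.3, and the last assertion follows by taking $k=\lceil\log_{3/2}\log_2(1/\varepsilon)\rceil$. ∎

The proof does not use Step 2, so Theorem 3.3 also holds with values of $F$ alone. The purpose of Step 2 is to switch off the globalization on well-behaved problems. The estimates needed for this are known (see [4, 22, 11]); we include them to verify our acceptance test.

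**Proposition 3.4.** *In the setting of Theorem 2.3, suppose that $F'$ is available and Lipschitz near $x^*$, and that $\operatorname{dist}(x,S)=O(\|r(x)\|)$ for $x\in C$ near $x^*$. Then $x^{k+1}=z^k$ for all large $k$, and $x^k\to x^*$ Q-quadratically.*

*Proof.* Put $\mu_k=\|r(x^k)\|$ and $\bar x=P_S(x^k)$. Then $\|\bar x-x^k\|=O(\mu_k)$, and hence $\|F_k(\bar x)-F(\bar x)\|=O(\mu_k^2)$. Strong monotonicity of $F_k$ and the variational inequalities at $z^k$ and $\bar x$ give
$$\mu_k\|z^k-\bar x\|^2\le\langle F(\bar x)-F_k(\bar x),z^k-\bar x\rangle .$$
So $\|z^k-x^k\|=O(\mu_k)$. Since $z^k=P_C(z^k-F_k(z^k))$, we also have
$$\|r(z^k)\|\le\|F(z^k)-F_k(z^k)\|=O(\mu_k^2).$$
As $\mu_k\le\eta_k$, both tests in Step 2 hold for large $k$. Summing the subsequent steps gives $\|x^{k+1}-x^*\|=O(\mu_{k+1})=O(\mu_k^2)$. Finally $\mu_k=O(\|x^k-x^*\|)$, because $r$ is Lipschitz near $x^*$. ∎

## 4 LOWER BOUNDS

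We now show that the order $\log\log(1/\varepsilon)$ cannot be improved for $s>1$, that the Gevrey order must stay finite, and that the residual cannot be replaced by the distance to $S$.

A *deterministic method* chooses points one at a time and receives $F$ and all its derivatives at each of them. After $N$ evaluations it reports a point $\hat x^N$. Each chosen or reported point is a function of the earlier answers. The proof below is a quantitative form of the adversary argument for bisection [17, 18].

**Theorem 4.1.** *Let $C=\Re^n$, and let $\{s_p\}$ either be a constant $s>1$ or tend to infinity. For every deterministic method there is a monotone $C^\infty$ map $F$ with $S\ne\emptyset$ and*
$$\|F^{(p)}(x)\|\le(\Lambda p^{s_p})^p\qquad(x\in\Re^n,\ p\ge1),$$
*for some $\Lambda$, such that $\operatorname{dist}(\hat x^N,S)\ge15^{-N-1}$ for all $N$, and*
$$\|r(\hat x^N)\|\ge\exp(-\theta^N)\qquad\text{for all large }N. \tag{16}$$
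*If $s_p\equiv s$, then (16) holds with a constant $\theta$ that depends only on $s$. If $s_p\to\infty$, then it holds for every $\theta>1$.*

*Proof.* Put $\sigma=(1+s)/2$ in the first case and $\sigma=2$ in the second. Since $\sigma>1$, there are nonnegative bump functions of Gevrey order $\sigma$ [7, Theorem 1.3.5]. Integrating two of them, we obtain a nondecreasing function $\psi$ that equals $-1$ on $(-\infty,-\frac32]$, $0$ on $[-\frac12,\frac12]$ and $1$ on $[\frac32,\infty)$, with $|\psi^{(p)}|\le(\Lambda p^\sigma)^p$. Define
$$h_j=2^{-j}\inf_{p\ge1}\big(p^{s_p-\sigma}15^{-j}\big)^p\qquad(j\ge1).$$
These numbers are positive and decrease to zero.

Starting from $I_0=[0,1]$, we shall choose closed intervals $I_{j-1}\supset J_j\supset I_j$. Here $J_j$ is the first, third or fifth of five equal parts of $I_{j-1}$, and $I_j$ is the middle third of $J_j$. Thus $I_j$ has length $15^{-j}$. Let $c_j$ be its midpoint, and put
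$$\psi_j(t)=\psi(15^j(t-c_j)),\qquad f=\sum_{j\ge1}(h_j-h_{j+1})\psi_j,\qquad F(x)=(f(x_1),0,\dots,0).$$
For any such choice, $f$ is nondecreasing and vanishes at the common point of the intervals. The derivative bounds hold because $\sum_jh_j15^{jp}\le p^{(s_p-\sigma)p}$.

On the open set $\Re\setminus J_j$ we have
$$f=\sum_{i<j}(h_i-h_{i+1})\psi_i\pm h_j, \tag{17}$$
with the plus sign to the right of $J_j$ and the minus sign to the left. Each $\psi_i$ with $i<j$ is nondecreasing and vanishes on $J_j$. So no two terms in (17) have opposite signs, and $|f|\ge h_j$ outside $J_j$.

Now choose the intervals inductively. Suppose $J_1,\dots,J_{j-1}$ determine the first $j-1$ answers. Then they determine both $\hat x^{j-1}$ and the $j$th evaluation point. The three candidates for $J_j$ are disjoint, so one of them contains the first coordinate of neither point. Take that one. By (17), the $j$th answer is determined by $J_1,\dots,J_j$, and the induction continues.

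For the resulting map, the first coordinate of $\hat x^N$ lies outside $J_{N+1}$, while the unique zero of $f$ lies in $I_{N+1}$. Hence $\|r(\hat x^N)\|\ge h_{N+1}$ and $\operatorname{dist}(\hat x^N,S)\ge15^{-N-1}$.

It remains to estimate $h_j$. Let $a>0$ be such that $s_p-\sigma\ge a$ for all $p\ge p_0$. In the infimum defining $h_j$, the terms with $p<p_0$ are at least $\exp(-O(j))$. A term with $p\ge p_0$ is at least $1$ if $p\ge15^{j/a}$, and at least $15^{-j15^{j/a}}$ otherwise. So $\ln(1/h_j)=O(j\,15^{j/a})$, and (16) holds for every $\theta>15^{1/a}$. In the first case take $a=(s-1)/2$. In the second case $a$ can be arbitrarily large. ∎

For $s_p\equiv s>1$, inequality (16) says that $\Omega(\log\log(1/\varepsilon))$ evaluations are needed. For $s_p\to\infty$, it says that the number needed, divided by $\log\log(1/\varepsilon)$, tends to infinity. In both cases a single map serves for all $\varepsilon$. The lower bounds therefore apply even when, as in Theorem 3.3, the constants may depend on the problem.

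## 5 CONCLUDING REMARKS

Algorithm 1 retains the convergence of the whole sequence that Solodov and Svaiter established for their method. For solvable monotone problems that are Gevrey near the limit, it also attains the order of evaluation complexity that Newton's method has at a regular solution. No error bound is needed, and the feasible set is any closed convex set. For deterministic methods this order is optimal in each Gevrey class with $s>1$.

Several questions remain. Our lower bound does not cover analytic maps. The constant in Theorem 3.3 depends on the exponent $\alpha$ of Lemma 3.1, and we do not know whether a leading constant depending only on $n$ and $s$ is possible. Most importantly, the result bounds evaluations and not arithmetic work. A practical method would need tractable replacements for the selection in Step 3 and for problem (7), together with a much milder dependence on the dimension.
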